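# Sharp VC bounds for a learning system with forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner that forgets compares classifiers by a weighted empirical risk. For i.i.d. samples and arbitrary fixed weights, we prove a VC inequality whose exponent is the Chernoff exponent of a single classifier. When infinitely many weights are positive, the resulting confidence bound has the optimal leading constant as the risk tends to zero. A version with Hoeffding's exponent holds for independent samples with arbitrarily changing distributions. For i.i.d. samples, VC dimension $h$ and exponential forgetting at rate $1-\alpha$, we determine the worst gap between actual and empirical risk, with its leading constant, as $h\alpha$ and the empirical risk tend to zero. At empirical risk $(h\alpha)^{1+b}$, with $b>0$ fixed, the gap is asymptotic to $h\alpha/b$. At empirical risk $h\alpha$ it is not $O(h\alpha)$. These results correct and sharpen two bounds of Akaho.

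## 1 Introduction

How far the training error can be trusted is a basic question of learning theory. For equally weighted samples, Vapnik–Chervonenkis (VC) theory gives precise answers. Talagrand [2] bounded the probability of a uniform deviation by Hoeffding's exponential times a polynomial factor. Komlós, Pach and Woeginger [3] obtained a bound with leading constant one for zero training error. The logarithm in small-error bounds is necessary for empirical risk minimization [4], although a learner allowed to leave the class can avoid it [5].

Akaho [1] studied a learner that gives a sample of age $i$ a weight proportional to $(1-\alpha)^i$. Using a normal approximation, he stated uniform bounds of order $\sqrt{h\alpha}$ in general and $h\alpha$ for small empirical risk, where $h$ is the VC dimension. Later work treats drifting distributions [6], the choice of a window [7], and fast rates for weighted minimizers under a Bernstein condition [8]. Those rates hold up to constant or logarithmic factors. To our knowledge, two questions have remained open:

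(1) With unequal weights, does a VC class have the same deviation exponent as one classifier, up to a polynomial factor?

(2) How large is the gap between actual and empirical risk under exponential forgetting, and when is it of order $h\alpha$?

In this paper we answer the first question for i.i.d. samples, and the second for i.i.d. samples in the limit of small risk. We also give a bound for changing environments.

## 2 Generalization problem and VC dimension

Let $Z_i=(\boldsymbol x_i,y_i)$, with $y_i\in\{0,1\}$, be the sample of age $i=0,1,\dots$. The samples are always independent, and $Z_i$ has law $P_i$. The environment is *stationary* if all $P_i$ equal one law $P$.

We identify a classifier with its loss $f$, the indicator of the set of samples it misclassifies, and write $P_if=\int f\,dP_i$. The class $\mathcal F$ of losses is assumed countable, to avoid questions of measurability. The letters $C,c$ denote positive universal constants that may change between occurrences.

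**Definition 1** *Let $\Pi(m)$ be the largest number of binary patterns that $\mathcal F$ produces on $m$ points. The* VC dimension *of $\mathcal F$ is the largest $m$ with $\Pi(m)=2^m$.*

Classifiers and their losses have the same VC dimension. Throughout, it is at most $h$, where $h\ge1$ is an integer.

**Definition 2** *Fix weights $w_i\ge0$ with $\sum_iw_i=1$, and put $\sigma^2=\sum_iw_i^2$. The* weighted empirical risk *and the* actual risk *are*

$$R_{\rm emp}(f)=\sum_iw_if(Z_i),\qquad R(f)=\sum_iw_iP_if.\tag{1}$$

Exponential forgetting *is the choice*

$$w_i=\alpha(1-\alpha)^i,\quad 0<\alpha<1,\qquad\text{for which }\ \sigma^2=\frac{\alpha}{2-\alpha}.\tag{2}$$

The *generalization error* is $D=R(f_{\rm emp})-R(f_0)$, where $f_{\rm emp}$ minimizes $R_{\rm emp}$ and $f_0$ minimizes $R$. When discussing $D$, we assume that these minimizers exist.

**Definition 3** *For $0<p<1$ and $q\ge0$, the* Chernoff exponent *of the weights is*

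$$I(p,q)=\sup_{\lambda\ge0}\Big\{-\lambda q-\sum_i\log\big(1-p+pe^{-\lambda w_i}\big)\Big\}.\tag{3}$$

It is nondecreasing in $p$ and nonincreasing in $q$. In a stationary environment, a single $f$ of risk $p$ satisfies $\Pr[R_{\rm emp}(f)\le q]\le e^{-I(p,q)}$.

## 3 Main result

The first theorem shows that a whole class obeys the same exponent.

**Theorem 1** *In a stationary environment, for any weights, any $0<v\le1/4$ and any $u\ge h$,*

$$\Pr\Big[\exists f:\ R(f)(1-R(f))\ge v,\ \ I(R(f),R_{\rm emp}(f))\ge u\Big]\le\Big(\frac{Cu}{hv}\Big)^he^{-u}.\tag{4}$$

*Hence, for $0<\delta<1$ and $U=h\log(1/v)+\log(1/\delta)$, with probability at least $1-\delta$ every $f$ with $R(f)(1-R(f))\ge v$ satisfies*

$$I(R(f),R_{\rm emp}(f))\le U+h\log(CU/h).\tag{5}$$

With Hoeffding's exponent, stationarity can be dropped.

**Theorem 2** *For any laws $P_i$, any weights, and any $\kappa>0$ with $u=2\kappa^2/\sigma^2\ge h$,*

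$$\Pr\big[\exists f:\ R(f)\ge R_{\rm emp}(f)+\kappa\big]\le(Cu/h)^he^{-u}.\tag{6}$$

*Hence, under exponential forgetting with any $\alpha$, with probability at least $1-\delta$ every $f$ satisfies*

$$R(f)\le R_{\rm emp}(f)+\sqrt{\frac{\alpha}{2(2-\alpha)}\Big(\log\frac1\delta+h\log\Big[C\Big(1+\frac{\log(1/\delta)}h\Big)\Big]\Big)}.\tag{7}$$

The standard method for unequal weights, chaining followed by the bounded differences inequality, gives a factor $e^{C\sqrt{hu}}$ where (6) has $(Cu/h)^h$. Talagrand's bound [2] is smaller than (6) by a factor $\sqrt u$, but it requires equal weights and identical laws.

Theorem 1 of [1] has $4(2-\alpha)$ as the denominator of $\alpha\log(1/\delta)$. The central limit theorem, applied to one function of risk $1/2$ as $\alpha\to0$, shows that this fails for small $\delta$, and that $2(2-\alpha)$ is best possible.

Next we show that Theorem 1 is sharp for each infinite weight sequence separately.

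**Theorem 3** *Let infinitely many weights be positive, and let $0<p\le1/4$. In each case below there are a stationary environment and a finite class of VC dimension at most $h$ with the stated property.*

*(a) Let $0<\delta\le1/2$ and $U=h\log(1/p)+\log(1/\delta)$. All members have risk $p$, and with probability at least $\delta$ some member satisfies*
$$I(p,R_{\rm emp}(f))\ge U-29\sqrt{hU}.$$

*(b) Let $u\ge300h\log(1/p)$. All risks lie in $[p,2p]$, and for some $s$ with $|s-u|\le10\sqrt u$,*
$$\Pr\big[\exists f:\ I(R(f),R_{\rm emp}(f))\ge s\big]\ge\frac1{\sqrt s}\Big(\frac{cs}{hp}\Big)^he^{-s}.$$

By (a), the leading term of (5) is exact for $v=p(1-p)$ whenever $U/h\to\infty$. By (b), inequality (4) cannot be improved in general by more than a factor $C^h\sqrt u$.

For exponential forgetting, the bound can be evaluated. Define

$$E(s)=\int_0^s\frac{1-e^{-y}}y\,dy,\qquad \phi(z)=\sup_{s\ge0}\{(1+z)E(s)-s\}\quad(z\ge0).\tag{8}$$

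Here $E$ is the Laplace exponent of the Dickman distribution. The function $\phi$ is convex and increasing, with $\phi(z)\sim z^2$ at zero and $\phi(z)\sim z\log z$ at infinity. For $0<q<1$, let $\Gamma(q)$ be the unique positive solution of

$$q\,\phi(\Gamma/q)=h\alpha\log\frac1{q+\Gamma}.\tag{9}$$

**Theorem 4** *Consider exponential forgetting in stationary environments, along a sequence of parameters with $h\alpha\to0$. Fix $0<\gamma<1$. Each conclusion below holds with probability tending to one.*

*(a) Let $0<q\to0$. For any classes and laws, every $f$ with $R_{\rm emp}(f)\le q$ has $R(f)\le q+(1+\gamma)\Gamma(q)$.*

*(b) Let $0<q\to0$. For suitable classes and laws, some $f$ has $R_{\rm emp}(f)<q$ and $R(f)=q+(1-\gamma)\Gamma(q)$.*

*(c) Let $r\to0$ and $r/\alpha\to\infty$. For any classes and laws with $R(f_0)=r$, we have $D\le(1+\gamma)\Gamma(r)$. For suitable ones, $D\ge(1-\gamma)\Gamma(r)$.*

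Solving (9), with $\ell_0=\log(1/(h\alpha))$, gives the following values.

| Empirical risk $q\to0$ | Worst gap $\Gamma(q)$, asymptotically |
|---|---|
| $q/(h\alpha\ell_0)\to\infty$ | $\sqrt{h\alpha\,q\log(1/q)}$ |
| $q=h\alpha$ | $h\alpha\,\ell_0/\log\ell_0$ |
| $q=(h\alpha)^{1+b}$, $b>0$ fixed | $h\alpha/b$ |

Theorem 2 of [1] would give $O(h\alpha)$ in the second row, so it is false as stated. The third row gives a range in which its rate is correct. The usual Bernstein-type VC bounds give only $O(h\alpha\ell_0)$ in both rows.

## 4 Mathematical Analysis

We bound the expected maximum of the likelihood ratios used in Chernoff's method. This quantity is a Shtarkov sum, and Cesa-Bianchi and Lugosi [9] bounded such sums by chaining. To keep the exponent intact, we symmetrize each light sample linearly and treat the heavy samples by rejection sampling.

By monotone convergence, we may take $\mathcal F$ finite in Theorems 1 and 2. We use three standard facts.

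- Sauer's lemma gives $\Pi(m)\le y^{-h}e^{ym}$ for $0<y\le1$. Hence $\Pi(m)\le(eM/h)^h$ for $M\ge\max(m,h)$.
- Hoeffding's lemma gives $\mathbb Ee^X\le e^{b^2/8}$ for a centered $X$ whose range has length $b$.
- There is a rule that, given $n$ i.i.d. points labelled by any $f\in\mathcal F$, mispredicts the label of a further independent point with probability at most $2h/(n+1)$ [10].

### Three lemmas

The first lemma is a variant of Haussler's packing bound [11].

**Lemma 1** *Let $X$ consist of $m$ points, let $\nu$ be a measure of finite mass $|\nu|>0$, and let $\rho>0$. Suppose that any two members $f\ne g$ of $\mathcal A\subset\mathcal F$ differ on $X$ or satisfy $\nu(f\ne g)>\rho$. Then $|\mathcal A|\le2\Pi(m+n)$, where $n=\lfloor8h|\nu|/\rho\rfloor$.*

*Proof.* Draw $n$ points from $\nu/|\nu|$. The prediction built from the labels of $f$ has expected $\nu$-error at most $\rho/4$. So for some draw, at least half the members of $\mathcal A$ are within $\rho/2$ of their predictions. No two of these agree on both $X$ and the drawn points. ∎

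The next lemma averages local complexities over cells, an idea that goes back to [2]. For independent uniform signs $\varepsilon_i$ and $x\in\mathbb R^n$, put

$$M_x=\prod_i\frac{e^{\varepsilon_ix_i}}{\cosh x_i}=\prod_i(1+\varepsilon_i\tanh x_i).$$

**Lemma 2** *Let $T_a$ be finitely many finite subsets of $\mathbb R^n$. Suppose that for every $j\ge0$ they have Euclidean $2^{-j}\sqrt h$-nets $T_{a,j}\subset T_a$ with $\sum_a|T_{a,j}|\le B4^{jh}$. Then*
$$\sum_a\mathbb E\max_{x\in T_a}M_x\le(16e^2)^hB.$$

*Proof.* Take $J\ge1$ such that $T_{a,J}=T_a$ for all $a$. Link each point of $T_{a,j}$ to a nearest point of $T_{a,j-1}$. This gives a forest whose links at level $j$ have length at most $2^{1-j}\sqrt h$.

Fix a root $y$ that has descendants at level $J$, and let $n_j(y)$ count its descendants at level $j$. Under the law with density $M_y$, the vector $\xi=\varepsilon-\tanh y$ has independent centered coordinates of range 2. Convexity of $\log\cosh$ gives $M_x/M_y\le e^{\langle\xi,x-y\rangle}$.

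Put $b_j=2^j$ for $1\le j<J$ and $b_J=2^{J-1}$, so that $\sum1/b_j=1$ and $\sum j/b_j\le2$. Split $x-y$ into its links, apply Hölder's inequality, and bound the maximum at each level by a sum. With Hoeffding's lemma we get

$$\mathbb E\max_{x\text{ below }y}M_x\le\prod_{j=1}^J\Big(n_j(y)\,e^{b_j^24^{1-j}h/2}\Big)^{1/b_j}\le e^{2h}\prod_{j=1}^Jn_j(y)^{1/b_j},$$

where $x$ ranges over level $J$. Summing over the roots and using Hölder's inequality again gives at most $e^{2h}\prod_j(B4^{jh})^{1/b_j}\le(16e^2)^hB$. ∎

**Lemma 3** *Let $a_i\ge0$, and let $N\ge h+\sum_i\min(a_i,a_i^2)$ be finite. Let $P$ be a probability measure such that $P_i=P$ whenever $a_i>1/2$. Divide a finite class $\mathcal F$ into* slices *according to the value of $\lfloor N\,Pf/h\rfloor$. Let $\theta_i(f)\in[0,1)$ be summable in $i$ and constant on each slice, and assume that*
$$\eta_i(f):=\frac{\theta_i(f)}{1-\theta_i(f)P_if}\le a_i.$$
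*Then*

$$L_f=\prod_i\frac{1-\theta_i(f)f(Z_i)}{1-\theta_i(f)P_if}\quad\text{satisfies}\quad\mathbb E\max_fL_f\le(CN/h)^h.\tag{10}$$

*Proof.* By Fatou's lemma we may assume that there are finitely many indices. Call $i$ *heavy* if $a_i>1/2$, and *light* otherwise. Let $H_f$ be the product of the heavy factors.

*Light indices.* The $i$th factor equals $1+\eta_i(f)(P_if-f(Z_i))$. Let $Z_i'$ be an independent copy of $Z_i$, and put $d_i(f)=f(Z_i')-f(Z_i)$. The factor is then the mean of $1+\eta_i(f)d_i(f)$ over $Z_i'$. Jensen's inequality and random exchanges of $Z_i$ with $Z_i'$ give

$$\mathbb E\max_fL_f\le\mathbb E\max_fH_fM_{x(f)},\qquad x_i(f)=\operatorname{artanh}\big(\eta_i(f)d_i(f)\big)\quad(i\text{ light}).$$

*Heavy indices.* Take a single independent stream of points with law $P$, each carrying a uniform mark in $[0,1]$. For a given $f$, go through the heavy indices in order. For index $i$, continue reading the stream until a point $z$ has mark at least $\theta_i(f)f(z)$, and accept that point.

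The vector $Z^f$ of accepted points has density $H_f$, and it is independent of the number $T_f$ of points read. Moreover,

$$\mathbb ET_f=\sum_{i\text{ heavy}}(1+\eta_i(f)Pf)\le\sum_{i\text{ heavy}}(1+a_i)\le6N.$$

Thus $T_f\le m:=\lceil12N\rceil$ with probability at least $1/2$.

Divide each slice into *groups* according to the pattern on the first $m$ points of the stream. Fix the values $M_{x(f)}$. Partition the space of heavy samples into sets $A_f$ on which $f$ maximizes $H_fM_{x(f)}$. The mean of this maximum over the heavy samples is

$$\sum_fM_{x(f)}\Pr[Z^f\in A_f]\le2\sum_fM_{x(f)}\Pr[Z^f\in A_f,\ T_f\le m].$$

Within a group, all $f$ with $T_f\le m$ have the same $Z^f$. So at most one of them has $Z^f\in A_f$, and therefore

$$\mathbb E\max_fL_f\le2\,\mathbb E\sum_{\text{groups }\mathcal G}\ \max_{f\in\mathcal G}M_{x(f)}.\tag{11}$$

*Counting.* Condition on everything except the signs, and put

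$$\nu=NP+6\sum_{i\text{ light}}a_i^2\,(\delta_{Z_i}+\delta_{Z_i'}+P_i),\qquad|\nu|\le19N.$$

For $f,g$ in the same slice,
$$|\eta_i(f)-\eta_i(g)|=\eta_i(f)\eta_i(g)\,|P_if-P_ig|.$$
Since artanh is $4/3$-Lipschitz on $[-1/2,1/2]$, it follows that

$$|x_i(f)-x_i(g)|\le\tfrac43a_i\big(|f-g|(Z_i)+|f-g|(Z_i')+P_i|f-g|\big).$$

Hence $\|x(f)-x(g)\|^2\le\nu(f\ne g)$.

In each group choose a maximal set whose pairwise $\nu$-distances exceed $4^{-j}h$. Its image under $x$ is a $2^{-j}\sqrt h$-net of the image of the group. Members of distinct slices whose numbers have the same parity satisfy $\nu(f\ne g)\ge N|Pf-Pg|>h$. We may thus apply Lemma 1 once to the even slices and once to the odd slices. The total size of the nets is at most

$$4\Pi\big(m+\lfloor152N4^j\rfloor\big)\le(CN/h)^h4^{jh}.$$

Lemma 2 and (11) now give (10). ∎

### Proof of Theorem 1

We first collect some facts about tilting. For $0<p<1$ and $\lambda\ge0$, put

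$$t_i=\lambda w_i,\quad\theta_i=1-e^{-t_i},\quad\eta_i=\frac{\theta_i}{1-\theta_ip},\quad\tilde p_i=\frac{pe^{-t_i}}{1-\theta_ip}=p-\eta_ip(1-p).$$

Write $\mathrm{kl}$ for the binary relative entropy, and define

$$\mu(p,\lambda)=\sum_iw_i\tilde p_i,\quad V(p,\lambda)=\sum_iw_i^2\tilde p_i(1-\tilde p_i),\quad K(p,\lambda)=\sum_i\mathrm{kl}(\tilde p_i,p).$$

Differentiation in $\lambda$ gives

$$\mu(p,\lambda)=\int_\lambda^\infty V(p,s)\,ds,\qquad I(p,\mu(p,\lambda))=K(p,\lambda)=\int_0^\lambda sV(p,s)\,ds.\tag{12}$$

Also $K(p,\lambda)\to I(p,0)$ as $\lambda\to\infty$.

If $R(f)=p$, the logarithm of the ratio $L_f$ built from these $\theta_i$ is the expression in braces in (3), taken at $q=R_{\rm emp}(f)$. Thus $\log L_f\le I(p,R_{\rm emp}(f))$. Conversely, if $I(p,R_{\rm emp}(f))>K(p,\lambda)$, then $R_{\rm emp}(f)<\mu(p,\lambda)$, and so $\log L_f\ge K(p,\lambda)$.

For $a\le p$ we have the elementary inequalities

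$$\frac{(p-a)^2}{2\min(p,1-a)}\le\mathrm{kl}(a,p)\le\frac{(p-a)^2}{p(1-p)}.$$

Bound the minimum by $p$ when $p\le1/2$, and by $1-\tilde p_i=(1-p)(1+\eta_ip)$ otherwise. This gives

$$K(p,\lambda)\ge\tfrac18p(1-p)\sum_i\min(\eta_i,\eta_i^2).\tag{13}$$

Finally, let $\operatorname{logit}p=\log(p/(1-p))$. Since $\tilde p_i(1-\tilde p_i)=1/(2+2\cosh(\operatorname{logit}p-t_i))$, equation (12) shows that $\log K$ is 1-Lipschitz in $\operatorname{logit}p$.

Now fix an integer $b$ and consider the *band* $b\le\operatorname{logit}R(f)<b+1$. Let $v_b$ be the infimum of $p(1-p)$ over this interval, and put $N=60u/v_b$. Discard every $f$ with $I(R(f),0)<u$, since it cannot contribute to (4). Slice the remaining functions as in Lemma 3.

For each nonempty slice, choose $\lambda$ so that the largest value of $K(R(f),\lambda)$ on the slice is $u-1/2$. Logits within a slice differ by at most $h/u$. So every member has
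$$K(R(f),\lambda)\ge e^{-h/u}(u-\tfrac12)\ge u-2h.$$
Consequently, $I(R(f),R_{\rm emp}(f))\ge u$ implies $\log L_f\ge u-2h$.

Let $\lambda^*$ be the largest chosen $\lambda$, and let $p^*$ be a risk occurring in its slice. Put $a_i=e\,\eta_i(p^*,\lambda^*)$. Both $p$ and $1-p$ vary by at most a factor $e$ over the band, so the same holds for $1-p+pe^{-t_i}$. Also $\eta_i$ increases with $\lambda$. Hence $\eta_i(f)\le a_i$ for all $f$. By (13),

$$h+\sum_i\min(a_i,a_i^2)\le h+8e^2u/v_b\le N.$$

Lemma 3 and Markov's inequality bound the contribution of the band by $(Cu/(hv_b))^he^{-u}$.

Only bands with $v_b\ge v/e$ contribute, and $v_b$ is within constant factors of $e^{-|b|}$. So $\sum_bv_b^{-h}\le(C/v)^h$, which proves (4). Substituting $u=U+h\log(C'U/h)$, with $C'$ large, gives (5). ∎

### Proof of Theorem 2

Put $t_i=4\kappa w_i/\sigma^2$, so that $\sum t_i^2=8u$. By Markov's inequality, it suffices to show that

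$$\mathbb E\max_f\prod_i\exp\big(t_i(P_if-f(Z_i))-t_i^2/8\big)\le(Cu/h)^h.$$

By independence, we may treat the indices with $t_i\le1/3$ and those with $t_i>1/3$ separately, and multiply the two bounds.

For the first set, Hoeffding's lemma bounds each factor by the factor in (10) with $\theta_i=1-e^{-t_i}$. Here $\eta_i(f)\le e^{t_i}-1\le a_i:=3t_i/2\le1/2$. Lemma 3, with $N=19u$ and any $P$, gives $(Cu/h)^h$.

For the second set, Hoeffding's lemma has slack. Let $B_p$ be a Bernoulli variable of mean $p$. The function $8t^{-2}\max_p\log\mathbb Ee^{t(p-B_p)}$ is continuous and at most $8/t$. It is strictly below 1 for $t>0$, because the tilted variance equals $1/4$ for at most one value of the tilt. Hence it is at most $1-2c_0$ on $[1/3,\infty)$, for some $c_0>0$. Fix an integer $k$ with $(1-2c_0)(1+1/k)^2\le1-c_0$.

Suppose the second set has $m$ indices. By Jensen's inequality, replace each $P_if$ by the average of $f$ over $k$ new copies of $Z_i$. Condition on the unordered pools of $k+1$ points. Then $Z_i$ is uniform in its pool, and the deviation becomes $(1+1/k)(\bar f_i-f(Z_i))$, where $\bar f_i$ is the average over the pool. Summing over the patterns on the pools gives the bound
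$$\Pi((k+1)m)\,e^{-c_0m/72}\le C^h,$$
by Sauer's lemma with $y=c_0/(72(k+1))$. This proves (6), and (7) follows in the same way as (5). ∎

### Proof of Theorem 3

All labels are zero, so a classifier coincides with its loss. Put $\ell=\log(1/p)$ and $k=\lfloor1/(2p)\rfloor\ge1/(4p)$. Unused probability is placed on a point where all members vanish. Since infinitely many weights are positive, $K$ takes every positive value as $\lambda$ varies.

For any risk $p'\le1/2$, the bounds on $\mathrm{kl}$ above and the inequality $t^2e^{-t}\le(1-e^{-t})^2$ give

$$\frac{p'}8\sum_i\theta_i^2\le K(p',\lambda)\le4p'\sum_i\theta_i^2,\qquad\sum_it_i^2\tilde p_i\le16K(p',\lambda).\tag{14}$$

Let $Q_f$ be the law of the samples with density $L_f$. Under $Q_f$ the samples are independent, and $\log L_f$ has mean $K$ and variance at most $16K$. For any finite family and any event $\Omega$,

$$\Pr[\Omega]=\sum_f\mathbb E_{Q_f}\Big[\mathbf 1_\Omega\Big/\sum_gL_g\Big].\tag{15}$$

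*Part (a).* Take $hk$ atoms of mass $p/h$, and let $\mathcal F$ consist of all sets of $h$ atoms. We first show that, for $\ell>169$,

$$\Pr\big[\exists f:\ I(p,R_{\rm emp}(f))\ge h(\ell-13\sqrt\ell)\big]\ge1-32e^{-\sqrt\ell}.\tag{16}$$

Choose $\lambda$ with $K(p/h,\lambda)=s:=\ell-7\sqrt\ell$. For an atom $z$, Chebyshev's inequality gives $Q_z[|\log L_z-s|\le6\sqrt s]\ge1/2$. Therefore

$$\Pr[\log L_z\ge\ell-13\sqrt\ell]\ge\tfrac12e^{-s-6\sqrt s}\ge\tfrac12pe^{\sqrt\ell}.$$

Each of these events is decreasing in the indicators $\mathbf 1[Z_i=z]$. By negative association of multinomial indicators [12], the events are pairwise nonpositively correlated. The number that occur thus has mean at least $he^{\sqrt\ell}/8$ and variance at most its mean. So at least $h$ occur, except with probability at most $32e^{-\sqrt\ell}$. The union $f$ of $h$ such atoms has $L_f\ge\prod_{z\in f}L_z$, because $1-\theta_ip\le(1-\theta_ip/h)^h$. This proves (16).

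Put $K=U-16\sqrt{hU}$. If $K<h\ell$, then $h(\ell-13\sqrt\ell)\ge U-29\sqrt{hU}$. In that case (a) follows from (16) when $\ell>169$, and from $I\ge0$ otherwise.

Assume now that $K\ge h\ell$, and choose $\lambda$ with $K(p,\lambda)=K$. Arrange the atoms in $h$ blocks of size $k$, and keep only the $k^h$ members having one atom in each block. Fix such an $f$. For a set $A$ of blocks, let $f_A$ be the part of $f$ in those blocks. Under $Q_f$ we have three estimates.

1. By Chebyshev's inequality, $\log L_f\ge K-10\sqrt K$, except with probability at most $0.16$.

2. By convexity of $-\log$, the mean of $\log L_{f_A}$ is at most $K|A|/h$. A sum of independent nonnegative variables $X_i$ falls $y$ below its mean with probability at most $\exp(-y^2/(2\sum\mathbb EX_i^2))$. Apply this to $X_i=t_if_A(Z_i)$ and use (14). We obtain $\log L_{f_A}\le K|A|/h+10\sqrt{hK}$ for all $A$, except with probability at most $2^he^{-25h/8}<0.09$.

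3. Let $A(g)$ be the set of blocks where $g$ agrees with $f$, and put $\rho=P(g\setminus f)$. The mean of $L_g/L_{f_{A(g)}}$ is $\prod_i(1+\eta_i\rho)(1-\eta_i\rho)\le1$. Hence, except with probability at most $1/4$,
$$\sum_g\frac{L_g}{L_{f_{A(g)}}\,k^{h-|A(g)|}}\le4\cdot2^h.$$

All three hold with probability at least $1/2$. Since $k\le e^{K/h}$ and $K\ge h$, the last two imply $\sum_gL_g\le e^{K+13\sqrt{hK}}$. By (15),

$$\Pr\Big[\max_f\log L_f\ge K-10\sqrt K\Big]\ge\tfrac12k^he^{-K-13\sqrt{hK}}\ge e^{h\ell-K-16\sqrt{hK}}\ge\delta.$$

As $K-10\sqrt K\ge U-26\sqrt{hU}$, part (a) follows.

*Part (b).* Put $n=\lfloor u/h\rfloor$. Take $h$ blocks, each consisting of $k$ ordered chains of $2n$ atoms of mass $p/(hn)$. In each block, a member selects one chain and an initial segment of it with length in $\{n+1,\dots,2n\}$. There are $(kn)^h$ members, with risks in $[p,2p]$. No two atoms of one block are shattered, so the VC dimension is at most $h$.

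For each $f$, choose its own $\lambda$ so that $K(R(f),\lambda)=u$. By (14), $\sum_i\theta_i(f)^2\ge u/(8p)$. On $f\setminus g$, the $i$th factor of $L_f$ is at most $1-\theta_i(f)/2$, while that of $L_g$ is at least 1. Their square roots therefore differ by at least $\theta_i(f)/4$. The symmetric statement holds on $g\setminus f$. Multiplying the Hellinger affinities of the coordinates gives

$$\mathbb E_{Q_f}\sqrt{L_g/L_f}\le\exp\Big(-\frac{u\,P(f\ne g)}{256p}\Big)\le e^{-d(f,g)/256},$$

where $d(f,g)$ counts the atoms on which $f$ and $g$ differ. The sum over $g$ is at most $(C+kne^{-n/128})^h\le C^h$, since $n\ge256\log k$.

By the inequalities of Markov and Chebyshev, with $Q_f$-probability at least $1/2$ we have both

$$\sum_gL_g\le L_f\Big(\sum_g\sqrt{L_g/L_f}\Big)^2\le C^hL_f\qquad\text{and}\qquad|\log L_f-u|\le10\sqrt u.$$

Cover the latter range by at most $21\sqrt u$ intervals $[s,s+1]$ with $|s-u|\le10\sqrt u$. For one of them, the probability that the first inequality holds and $\log L_f\in[s,s+1]$ is at least $1/(42\sqrt u)$ on average over $f$. Then (15) gives

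$$\Pr\Big[\max_f\log L_f\ge s\Big]\ge(kn/C)^he^{-s}/\sqrt u.$$

Since $kn\ge u/(8hp)$ and $u/2\le s\le3u/2$, part (b) follows. ∎

### Proof of Theorem 4

The asymptotics of $\phi$ and its convexity give $\phi(z)\le Cz^2$ and $z\phi'(z)\le\phi(2z)\le C\phi(z)$. Write $\approx$ for equality up to a factor $e^{O(p+\alpha)}$. We claim that, uniformly for $0<q<p\le1/2$ and $\alpha\le1/2$,

$$I(p,q)\approx\frac q\alpha\,\phi\Big(\frac{p-q}q\Big).\tag{17}$$

First, $\tilde p_i(1-\tilde p_i)\approx pe^{-\lambda w_i}$. Next, $w_i-w_{i+1}=\alpha w_i$, and for $y\in[w_{i+1},w_i]$,

$$ye^{-\lambda y/(1-\alpha)}\le w_ie^{-\lambda w_i}\le\frac{ye^{-\lambda y}}{1-\alpha}.$$

Integrate over these intervals, and rescale $y$ in the lower bound. This gives

$$V(p,\lambda)\approx\frac p\alpha\int_0^\alpha ye^{-\lambda y}\,dy=-p\alpha E''(\alpha\lambda).$$

Choose $\lambda$ with $\mu(p,\lambda)=q$, and put $s=\alpha\lambda$. By (12),

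$$q\approx pE'(s),\qquad p-q\approx p(1-E'(s)),\qquad I(p,q)\approx\frac p\alpha\big(E(s)-sE'(s)\big).$$

For $z=1/E'(s)-1$, the supremum in (8) is attained at $s$. Hence $I(p,q)\approx q\phi(z)/\alpha$ and $z\approx(p-q)/q$. The bound on $z\phi'/\phi$ now gives (17).

Write $\Gamma=\Gamma(q)$. We have $q+\Gamma\to0$. Otherwise, along a subsequence, the left side of (9) would stay away from zero while the right side tends to zero. Put $p_\pm=q+(1\pm\gamma)\Gamma$. By convexity of $\phi$, (9) and (17), eventually

$$I(p_+,q)\ge(1+\gamma/2)\,h\log\frac1{p_+},\qquad I(p_-,q)\le(1-\gamma/2)\,h\log\frac1{p_-}.\tag{18}$$

*Part (a).* Apply Theorem 1 with $v=p_+(1-p_+)$ and $u=(1+\gamma/2)h\log(1/p_+)$. The probability that some $f$ with risk in $[p_+,1-p_+]$ has $R_{\rm emp}(f)\le q$ is at most
$$\big(Cp_+^{\gamma/2}\log(1/p_+)\big)^h\to0.$$
Larger risks are excluded by Theorem 2 with $\kappa=1/2$, since $h\alpha\to0$.

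*Part (b).* Use the class of (16) with $p=p_-$. By (18), with probability tending to one some member has $I(p_-,R_{\rm emp}(f))>I(p_-,q)$. This member has $R_{\rm emp}(f)<q$.

*Part (c).* Equation (9) and $\phi(z)\le Cz^2$ give $\sqrt{\alpha r}=o(\Gamma(r))$. By assumption, also $\sqrt{\alpha r}=o(r)$. Choose $\tau$ with $\sqrt{\alpha r}=o(\tau)$ and $\tau=o(\min(r,\Gamma(r)))$. By Chebyshev's inequality, $|R_{\rm emp}(f_0)-r|\le\tau$ with probability tending to one.

Moreover, $\Gamma(r\pm\tau)\sim\Gamma(r)$. Indeed, replacing $r$ by $r\pm\tau$ changes each side of (9) by a factor $1+o(1)$. Multiplying $\Gamma$ by a fixed factor changes the left side by at least that factor, and the right side only by $1+o(1)$.

The upper bound on $D$ now follows from (a), applied with $q=r+\tau$ and $\gamma/2$.

For the lower bound, take the class of (b) with $q=r-\tau$ and $\gamma/2$. Its atoms have total mass at most $1/2$, and eventually its members have risk at least $r+(1-\gamma)\Gamma(r)$. Add the indicator $f_0$ of a new atom of mass $r$. This atom belongs to no shattered pair, so the VC dimension is still at most $h$. With probability tending to one, some original member has empirical risk below $r-\tau\le R_{\rm emp}(f_0)$. Then $f_{\rm emp}\ne f_0$, and $D\ge(1-\gamma)\Gamma(r)$. ∎

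## 5 Concluding remarks and future works

In a stationary environment, a VC class obeys the Chernoff exponent of a single classifier under every fixed forgetting profile, up to a polynomial factor. For exponential forgetting, this determines the worst gap between actual and empirical risk in the small-risk limit. It also determines the worst generalization error when the best risk is small but much larger than $\alpha$.

Several questions remain. We have not optimized the constant $C$, so the best constant in front of $\sqrt{h\alpha}$ is left undetermined when both the confidence and the risk are fixed. We have not recovered Talagrand's additional factor $u^{-1/2}$ for unequal weights. Finally, only Theorem 2 allows the environment to change, and it controls the weighted average of past risks. Passing from that average to the present risk requires an assumption on the drift, as in [6, 7].
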